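\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sa}{\mathsf{S}}

\title{Instance-Optimal Samplizer for Eigenvalue Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The samplizer of Wang and Zhang simulates $Q$ queries to a block-encoding of $\rho/2$, to diamond-norm error $\delta$, with $\widetilde O(Q^2/\delta)$ samples of $\rho$. This is optimal for the worst circuit. We ask what a \emph{given} transformation $F(\rho)$ costs on states of rank at most $r$, and answer this for every function $F$ that is unitary-valued or bounded by $1/2$.
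\begin{itemize}
\item The sample complexity is the minimum of $\deg(P)^2+\Lip_r(P)^2/\delta$ over polynomials $P$ that approximate $F$ within $\delta$, up to a factor $O(\log^2(1/\delta))$ and a constant rescaling of $\delta$. Here $\Lip_r$ is a weighted Lipschitz constant on $[-1-1/r,-1/r]\cup[0,1]$. For example, block-encoding $\sqrt\rho/2$ takes $\widetilde\Theta(\min\{1/\delta^4,r/\delta^2\})$ samples, whereas samplizing the usual circuit takes $\widetilde O(1/\delta^5)$.
\item For eigenvalue transformations, the samplizer has a converse. An implementation with $n$ samples that works for all ranks yields one with $O(\sqrt n\log(1/\delta))$ queries.
\end{itemize}
We also show that the samplizer needs its scaling factor: block-encoding $\rho$ instead of $\rho/2$ takes $\widetilde\Theta(1/\delta^2)$ samples.

The algorithm applies a fixed smooth function to an operator-valued unbiased estimator of $P(\rho)$. The lower bound shows that the response of any sample algorithm remains bounded when an eigenvalue of $\rho$ is moved into the complex plane.
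\end{abstract}

\section{Introduction}

Samples of an unknown quantum state $\rho$ can act as a program. Density matrix exponentiation \cite{LMR14,KLL17} turns them into the unitary $e^{-i\rho t}$. The \emph{samplizer} of Wang and Zhang \cite{WZ24}, building on \cite{GP22,WZ25}, turns $\widetilde O(Q^2/\delta)$ of them into a $\delta$-approximation of any circuit that makes $Q$ queries to a block-encoding of $\rho/2$.

Wang and Zhang prove that this cost is necessary for one circuit, Hamiltonian simulation. The circuits that they samplize in their entropy estimators are different. These apply a logarithm or a power to the eigenvalues of a state, possibly of low rank, by quantum singular value transformation (QSVT) \cite{GSLW19}. The worst-case lower bound says nothing about them, which leads to the following question.
\[
\textit{Given a function $F$, how many samples of a rank-$r$ state $\rho$ does it take to apply $F(\rho)$?}
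\]
For matrices given by an oracle, the analogous question is governed by approximate degree \cite{GSLW19,MS24}. One might therefore expect the answer $\deg^2/\delta$. We show that this has the wrong dependence on both $\delta$ and $r$, and we determine the right one.

\subsection{Main results}

Let $F\colon[0,1]\to\C^{k\times k}$ satisfy $\norm{F(x)}\le1$. For a state $\rho=\sum_i\lambda_i\ket i\bra i$ on $\C^N$, put
\[
F(\rho)=\sum_{i=1}^N\ket i\bra i\otimes F(\lambda_i).
\]
We call $F$ \emph{admissible} if every singular value of every $F(x)$ lies in $[0,1/2]\cup\{1\}$. No continuity is assumed. This covers all unitaries $e^{if(\rho)}$ and all scalar functions bounded by $1/2$. It also covers the whole unitary of any circuit that touches the register of $\rho$ only through queries to the standard unitary dilation of $\rho/2$, as QSVT circuits do.

\begin{definition}[Sample complexity]\label{def:S}
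Let $N\ge r\ge2$. We write $\Sa_r(F,\delta)$ for the least $n\ge1$ for which there is a quantum channel $\mathcal E$ with the following property. For every state $\rho$ on $\C^N$ of rank at most $r$, there is a unitary block-encoding $U_\rho$ of $F(\rho)$ such that $\mathcal E(\,\cdot\otimes\rho^{\otimes n})$ is within diamond distance $\delta$ of controlled-$U_\rho$.
\end{definition}

As in \cite{WZ24}, the other blocks of $U_\rho$ may depend on $\rho$ arbitrarily. The control qubit fixes the global phase and is what a Hadamard test requires. All our bounds are uniform in $N\ge r$ and in $k$.

\subsubsection{Sample complexity of eigenvalue transformations}

Put $\mu=1/(2r)$ and
\begin{equation}\label{eq:w}
E_r=[-1-2\mu,-2\mu]\cup[0,1],\qquad
w(x)=\frac{\sqrt{x(x+2\mu)(1-x)(x+1+2\mu)}}{|x+\mu|}.
\end{equation}
On $[0,1]$, the weight $w(x)$ is of order $\sqrt{(1-x)\min\{1,rx\}}$. For a polynomial $P$ with coefficients in $\C^{k\times k}$, let $\Lip_r(P)=\max_{x\in E_r}w(x)\norm{P'(x)}$. Define
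\[
\Phi_r(F,\delta)=\inf\Big\{1+\deg(P)^2+\frac{\Lip_r(P)^2}{\delta}\ :\ \sup_{x\in[0,1]}\norm{P(x)-F(x)}\le\delta\Big\}.
\]

\begin{theorem}[Instance-optimal samplizer]\label{thm:main}
There is an absolute constant $C$ such that, for every admissible $F$, every $r\ge2$ and every $0<\delta\le1/2$,
\[
\Sa_r(F,C\delta)\le C\,\Phi_r(F,\delta)
\qquad\text{and}\qquad
\Sa_r(F,\delta)\ge\frac{\Phi_r(F,2\delta)}{C\log^2(1/\delta)}.
\]
\end{theorem}

QSVT with $Q$ queries to a block-encoding of $\rho/2$ produces polynomials of degree at most $Q$ that are bounded by $1$ on $[-2,2]$. For these, Bernstein's inequality gives $\Lip_r(P)\le Q$, and we recover $O(Q^2/\delta)$ without logarithms. Theorem~\ref{thm:main} improves on this in two ways. The factor $1/\delta$ multiplies only the squared Lipschitz constant, which can be far below the squared degree. Moreover, $P$ is unconstrained on the gap $(-1/r,0)$, which lets it resolve small eigenvalues with lower degree. By the lower bound, nothing else can be gained beyond logarithms. Table~\ref{tab} gives examples.

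\begin{table}[ht]
\centering
\caption{Samples needed to apply $F(\rho)$ at rank $r$. Corollary~\ref{cor:examples} gives the parameter ranges.}\label{tab}
\begin{tabular}{lll}
\toprule
$F(\rho)$ & Samplizer \cite{WZ24} applied to QSVT & This work\\
\midrule
$\rho^\alpha/2$, $\alpha\notin\mathbb Z$ & $\widetilde O(\delta^{-1-2/\alpha})$ & $\widetilde\Theta(\delta^{-1}+\min\{\delta^{-2/\alpha},r\delta^{-1/\alpha}\})$\\
$e^{-\beta\rho}/2$ & $\widetilde O(\beta^2/\delta)$ & $\widetilde\Theta(\min\{\beta^2,r\beta\}/\delta)$\\
$e^{i\varepsilon\sin(t\rho)}$ & $\widetilde O(t^2/\delta)$ & $\widetilde\Theta(t^2+\varepsilon^2t^2/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{A converse to the samplizer}

The samplizer converts queries into quadratically many samples. For eigenvalue transformations, the conversion can be reversed.

\begin{theorem}[From samples to queries]\label{thm:converse}
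Let $f\colon[0,1]\to[-1/4,1/4]$, and let $\delta$ be below a small absolute constant. Suppose that $\Sa_r(f,\delta)\le n$ for some $r\ge64\sqrt n$. Then $O(\sqrt n\log(1/\delta))$ queries to any block-encoding of a state $\rho$ suffice to block-encode an operator within distance $3\delta$ of $f(\rho)$.
\end{theorem}

\subsubsection{The scaling factor}

In \cite{WZ24}, the factor $1/2$ in $\rho/2$ is attributed to technical reasons. In fact, dropping it squares the cost of a single query.

\begin{theorem}[Unscaled block-encoding]\label{thm:scale}
For $F(x)=x$ and every $r\ge2$,
\[
\Omega\big(\delta^{-2}\log^{-4}(1/\delta)\big)\le\Sa_r(F,\delta)\le O\big(\delta^{-2}\log^2(1/\delta)\big).
\]
The lower bound holds even without the control qubit.
\end{theorem}

\subsection{Techniques}

\paragraph{Upper bound.}
We do not simulate queries one at a time. Averaging cyclic permutations of the input register and the samples gives a known Hermitian operator $H$ whose mean over the samples is $P(\rho)$. A smooth function of $H$ then acts like the same function of $P(\rho)$, with error proportional to the \emph{variance} of $H$. We show that this variance is $O(\Lip_r(P)^2/n)$ as soon as $n$ exceeds a constant times $\deg(P)^2$.

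\paragraph{Lower bound.}
Choose a random vector $\psi$ in a large eigenspace of a state, change its eigenvalue to $z$, and give $\psi$ to the algorithm as input. The average response is a polynomial in $z$ that approximates $F$ at real points. A second-moment calculation shows that it varies by only $O(\sqrt\delta)$ on a \emph{complex} disc of radius about $w(x)/\sqrt n$ around the original eigenvalue $x$. We glue these local approximants into one polynomial of degree $O(\sqrt n\log(1/\delta))$.

\subsection{Related work}

Tight bounds were known for particular transformations. Kimmel et al.\ \cite{KLL17} treat $e^{-i\rho t}$. Arihara and Murao \cite{AM26} prove an $\Omega(1/\delta)$ bound for block-encoding $\rho$ with any constant normalization, and Theorem~\ref{thm:scale} improves this quadratically at normalization one. Tang, Wright and Zhandry \cite{TWZ25} simulate $Q$ queries to a state-preparation oracle with $O(Q^2/\delta)$ samples. Their target is a mixture over oracles, so there is no conflict with Theorem~\ref{thm:scale}. Renders et al.\ \cite{RDCW26} lower the cost of sample-based QSVT on pure states by optimizing the phase factors. We know of no earlier characterization for general $F$.

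Several of our tools come from estimation theory. The variance calculation uses the Hoeffding decomposition of quantum U-statistics \cite{GB10}. Its closest precedent is the work of Bakshi, Singh and Tan \cite{BST26}, who bound the variance of the unbiased estimator of the \emph{number} $\tr p(\rho)$ through derivatives of $p$. We need an operator-valued version with sharp weights, and we use it coherently. The second-moment method with a random spike is standard for spiked matrix models \cite{PWBM18}. Lower bounds for estimating spectral functionals appear in \cite{FOW26,Wan26}, and a low-degree truncation of the response of an $n$-sample channel is used for Lindbladian simulation in \cite{Lin26}. Lemmas~\ref{lem:deriv} and~\ref{lem:glue} adapt the classical Bernstein--Walsh and Jackson-kernel arguments.

\subsection{Discussion}

Three questions remain open.
\begin{enumerate}
\item Can the factor $\log^2(1/\delta)$ in Theorem~\ref{thm:main} be removed by refining $\Phi_r$?
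\item Our algorithm runs in time polynomial in its sample complexity (Remark~\ref{rem:time}), while that of \cite{WZ24} runs in nearly linear time. Can the optimal sample complexity be reached in nearly linear time?
\item Is there a similar characterization for circuits whose other gates also act on the register of $\rho$?
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:overview} reduces Theorems~\ref{thm:main} and~\ref{thm:converse} to three statements. Section~\ref{sec:upper} proves the algorithmic one and Section~\ref{sec:lower} proves the other two. Section~\ref{sec:apps} establishes Table~\ref{tab} and Theorem~\ref{thm:scale}.

\section{Overview}\label{sec:overview}

\subsection{Preliminaries}

\subsubsection{Basic notations}

The letter $C$ denotes absolute constants that may change from line to line, and $0<\delta\le1/2$ throughout. We write $\norm\cdot$, $\norm\cdot_1$ and $\norm\cdot_2$ for the operator, trace and Hilbert--Schmidt norms. The diamond norm is the completely bounded trace norm. A unitary $U$ is a block-encoding of $A$ if $\bra0U\ket0=A$, where $\ket0$ is the state of some ancilla qubits. Let $(n)_m=n(n-1)\cdots(n-m+1)$.

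For the analysis only, we purify each sample as $\ket{\sqrt\rho}=\sum_i\sqrt{\lambda_i}\ket i\ket i$. Let $J$ be the isometry $\varphi\mapsto\varphi\otimes\ket{\sqrt\rho}^{\otimes n}$. For an operator $X$ on the input and the samples,
\[
J^\dagger XJ=\tr_{\rm samples}\big[X(I\otimes\rho^{\otimes n})\big].
\]

\subsubsection{The set $E_r$}

Let $s(z)=z(z+2\mu)/(1+2\mu)$. Direct calculation gives
\begin{equation}\label{eq:s}
(z+\mu)^2=\mu^2+(1+2\mu)s(z),\qquad E_r=\{z\in\C:s(z)\in[0,1]\},\qquad w=\frac{2\sqrt{s(1-s)}}{|s'|}.
\end{equation}
The ratio $x(x+2\mu)/(x+\mu)^2$ is at most $1$ on $E_r$. For $x\ge0$ it lies between $x/(x+\mu)$ and $2x/(x+\mu)$. Since $\mu\le1/4$, it follows that
\begin{equation}\label{eq:wbounds}
w(x)^2\le(1-x)(x+\tfrac32)\le2\ \text{ on }E_r,\qquad w(x)^2=\Theta\big((1-x)\min\{1,rx\}\big)\ \text{ on }[0,1].
\end{equation}

\subsubsection{Polynomial approximations}

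\begin{fact}[\cite{DL93,Ber38}]\label{fact}
\leavevmode
\begin{enumerate}
\item[(a)] A trigonometric polynomial $u$ of degree $D$ satisfies $\max|u'|\le D\max|u|$.
\item[(b)] On an interval of length $h$, a polynomial $T$ of degree $\ell$ satisfies $\max|T'|\le(2\ell^2/h)\max|T|$.
\item[(c)] For non-integer $\alpha>0$ there is $c_\alpha>0$ such that every polynomial of degree at most $\ell$, with $\ell\ge1$, has uniform distance at least $c_\alpha\ell^{-2\alpha}$ from $x^\alpha$ on $[0,1]$.
\end{enumerate}
\end{fact}

Parts (a) and (b) extend to coefficients in a normed space by applying real linear functionals.

\begin{theorem}[{\cite[Theorem 31]{GSLW19}}]\label{thm:qsvt}
Let $p$ be a real polynomial of degree $D$ with $|p|\le1/2$ on $[-1,1]$. Then $O(D)$ queries to a block-encoding of a Hermitian operator $A$ suffice to block-encode $p(A)$ to any prescribed precision.
\end{theorem}

\subsection{Regular functions}

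Samples and polynomials are linked by a local condition on $F$. For real $n\ge1$, put
\[
\nu_n=\min\Big\{\frac rn,\frac1{\sqrt n}\Big\},\qquad
R_n(x)=\begin{cases}\sqrt{\min\{1,rx\}/n}+\nu_n,&0\le x\le1/2,\\[2pt] \sqrt{(1-x)/n}+1/n,&1/2<x\le1.\end{cases}
\]
One can think of $R_n(x)$ as the resolution of $n$ samples at the eigenvalue $x$. Note that $R_n\le2/\sqrt n$, and $R_{Kn}\le R_n/\sqrt K$ for $K\ge1$.

\begin{definition}[Regularity]\label{def:reg}
The function $F$ is \emph{$(n,\delta)$-regular} if for every $x\in[0,1]$ there is a matrix-valued function $h_x$, holomorphic near the disc $B_x=\{z:|z-x|\le R_n(x)\}$, such that
\[
\norm{h_x(z)-F(x)}\le9\sqrt\delta\quad(z\in B_x),\qquad
\norm{h_x(y)-F(y)}\le\delta\quad(y\in B_x\cap[0,1]).
\]
The Taylor coefficients of $h_x$ at $x$ are required to be measurable in $x$.
\end{definition}

Measurability will be evident wherever we construct $h_x$. A regular function satisfies
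\begin{equation}\label{eq:osc}
\norm{F(y)-F(x)}\le10\sqrt\delta\qquad(y\in B_x\cap[0,1]).
\end{equation}

We prove a cycle of three implications. A polynomial gives a sample algorithm (Theorem~\ref{thm:upper}), a sample algorithm forces regularity (Theorem~\ref{thm:local}), and regularity gives a polynomial (Theorem~\ref{thm:poly}).

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:converse}]
The upper bound is Theorem~\ref{thm:upper}. Suppose that $\Sa_r(F,\delta)\le n$. By Theorem~\ref{thm:local}, $F$ is $(4096n,\delta)$-regular. Theorem~\ref{thm:poly} then gives a polynomial $P$ witnessing $\Phi_r(F,2\delta)\le Cn\log^2(1/\delta)$.

In the setting of Theorem~\ref{thm:converse}, this polynomial also satisfies $|P|\le1/4+C\sqrt\delta\le1/2$ on $[-2,1]$. Apply Theorem~\ref{thm:qsvt} to its real part.
\end{proof}

\section{Samplizer}\label{sec:upper}

\subsection{The construction}

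Fix a smooth, compactly supported function $\chi\colon\mathbb R\to\mathbb R$ with $\sin\chi(x)=x$ on $[-1/2,1/2]\cup\{\pm1\}$, and let
\[
V(x)=\begin{pmatrix}\cos\chi(x)&\sin\chi(x)\\-\sin\chi(x)&\cos\chi(x)\end{pmatrix}.
\]
For a matrix $A$, write $\widetilde A=\left(\begin{smallmatrix}0&A\\A^\dagger&0\end{smallmatrix}\right)$. Let $S_t$ swap the input register $\C^N$ with the $t$-th sample.

\begin{algorithm}[ht]
\caption{Applying $F(\rho)$ from samples}\label{alg}
\begin{algorithmic}[1]
\Require A polynomial $P(x)=\sum_{j=0}^DA_jx^j$ approximating $F$, and $n\ge D$ samples of $\rho$.
\State Let $\displaystyle H=\sum_{j=0}^D\frac1{(n)_j}\sum_{t_1,\dots,t_j\text{ distinct}}S_{t_1}\cdots S_{t_j}\otimes\widetilde A_j$.
\State Conditioned on the control qubit, apply the unitary $V(H)$ and then flip the two ancilla qubits introduced by $V$ and by $A\mapsto\widetilde A$.
\State Discard the samples.
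\end{algorithmic}
\end{algorithm}

The operator $H$ does not depend on $\rho$. It is Hermitian because the inner sum is invariant under reversing the order of the $t_l$.

\begin{theorem}\label{thm:upper}
Let $F$ be admissible. Let $P$ have degree at most $D$, where $D\ge1$, and suppose that $\norm{P-F}\le\delta$ on $[0,1]$. Put $L=\Lip_r(P)$. If $n\ge C(D^2+L^2/\delta)$, then for every $\rho$ of rank at most $r$, Algorithm~\ref{alg} is within diamond distance $C\delta$ of a controlled block-encoding of $F(\rho)$.
\end{theorem}

The polynomial $\widetilde P(x)=\sum_j\widetilde A_jx^j$ has the same degree and Lipschitz constant as $P$, and it approximates $\widetilde F$ within $\delta$. The proof rests on the following estimate.

\begin{lemma}[Variance]\label{lem:var}
We have $J^\dagger HJ=\widetilde P(\rho)$. If $\rho$ has rank at most $r$ and $n\ge CD^2$, then
\[
v:=\norm{HJ-J\widetilde P(\rho)}^2\le CL^2/n.
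\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $H=H_0+H_1$, where $H_0$ is block-diagonal and $H_1$ is off-diagonal with respect to the projector $JJ^\dagger$. Then $\norm{H_1}=\sqrt v$. Apply Duhamel's formula twice to expand $e^{itH}$ in $H_1$. The first-order term is off-diagonal, and the remainder has norm at most $t^2v/2$. Hence
\[
\norm{J^\dagger e^{itH}J-e^{it\widetilde F(\rho)}}\le t^2v/2+\norm{e^{it\widetilde P(\rho)}-e^{it\widetilde F(\rho)}}\le t^2v/2+|t|\delta .
\]
Since $V-I$ is smooth and compactly supported, $V(x)=I+\int e^{itx}M(t)\,dt$ with $\int(1+t^2)\norm{M(t)}\,dt<\infty$. Therefore
\begin{equation}\label{eq:round}
\norm{J^\dagger V(H)J-V(\widetilde F(\rho))}\le C(v+\delta)\le C\delta .
\end{equation}
By admissibility, $\sin\chi(\widetilde F(\rho))=\widetilde F(\rho)$. So $F(\rho)$ is the block of $V(\widetilde F(\rho))$ between ancilla states $\ket{11}$ and $\ket{00}$. Thus $V(\widetilde F(\rho))$ followed by the two flips is a block-encoding of $F(\rho)$, once we label the basis of each ancilla so that $\ket{11}$ is the initial state. Let $U$ be its controlled version.

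By \eqref{eq:round}, the implemented channel has a Kraus operator $A$ with $\norm{A-U}\le C\delta$. The maps $A\cdot A^\dagger$ and $U\cdot U^\dagger$ are within diamond distance $2\norm{A-U}$. The other Kraus operators form a completely positive map of diamond norm $\norm{I-A^\dagger A}\le2\norm{A-U}$.
\end{proof}

\subsection{Variance analysis}

We use a weighted bound on higher derivatives, proved in Section~\ref{sec:deriv}.

\begin{lemma}\label{lem:deriv}
If $\deg P\le D$ and $L=\Lip_r(P)$, then for $0<x<1$ and $1\le m\le D$,
\[
\norm{P^{(m)}(x)}\le C^mLD^{m-1}\big[(1-x)^{-m/2}+(rx)^{-m/2}\big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We write $P$ for $\widetilde P$ and work in an eigenbasis of $\rho$. Let $\lambda_1$ be the largest eigenvalue and $\tau=1-\lambda_1$.

\emph{Step 1: orthogonal decomposition.}
Let $y_{ij}=\ket j\bra i-\lambda_i\delta_{ij}I$. Then $\tr(\rho y_{ij})=0$ and
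\[
S_t=\rho+\sum_{i,j}\ket i\bra j\otimes y_{ij}^{(t)},
\]
where $\rho$ acts on the input and $y^{(t)}_{ij}$ acts on sample $t$. Substitute this into $H$. We have $(n-m)_{j-m}/(n)_j=1/(n)_m$, and $\sum_{a_0+\dots+a_m=j-m}x_0^{a_0}\cdots x_m^{a_m}$ is the divided difference of $x^j$ at $x_0,\dots,x_m$. This gives
\[
H=P(\rho)+\sum_{m=1}^D\frac1{(n)_m}\sum_{t_1,\dots,t_m\text{ distinct}}Z_{t_1\dots t_m},
\]
\[
Z_{t_1\dots t_m}=\sum_{i_0,\dots,i_m}\ket{i_0}\bra{i_m}\otimes P[\lambda_{i_0},\dots,\lambda_{i_m}]\otimes y^{(t_1)}_{i_0i_1}\cdots y^{(t_m)}_{i_{m-1}i_m}.
\]
Each vector $y_{ij}\ket{\sqrt\rho}$ is orthogonal to $\ket{\sqrt\rho}$. So $J^\dagger HJ=P(\rho)$, and operators $Z_{t_1\dots t_m}J$ with different sets $\{t_1,\dots,t_m\}$ have orthogonal ranges. The triangle inequality over the $m!$ orderings of each set yields
\begin{equation}\label{eq:hoeff}
v\le\sum_{m=1}^D\frac{m!}{(n)_m}\norm{Z_{1\dots m}J}^2 .
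\end{equation}

\emph{Step 2: reduction to paths.}
For scalars $c_{ij}$,
\[
\Big\lVert\sum_{i,j}c_{ij}y_{ij}\ket{\sqrt\rho}\Big\rVert^2=\sum_{i\ne j}\lambda_i|c_{ij}|^2+\operatorname{Var}_{i\sim\lambda}(c_{ii}).
\]
The last variance is at most $\sum_i\lambda_i|c_{ii}|^2$. It is also at most $\sum_{i\neq1}\lambda_i|c_{ii}-c_{11}|^2\le2\sum_{i\ne1}\lambda_i|c_{ii}|^2+2\tau|c_{11}|^2$. Hence the Gram matrix of the vectors $y_{ij}\ket{\sqrt\rho}$ is at most $2\operatorname{diag}(\kappa_{ij})$, where
\[
\kappa_{11}=\min\{\lambda_1,\tau\},\qquad\kappa_{ij}=\lambda_i\ \text{ for }(i,j)\ne(1,1).
\]
This operator inequality passes to tensor powers, so
\begin{equation}\label{eq:paths}
\norm{Z_{1\dots m}J}^2\le2^m\max_{i_m}\sum_{i_0,\dots,i_{m-1}}\Big(\prod_{l<m}\kappa_{i_li_{l+1}}\Big)\norm{P[\lambda_{i_0},\dots,\lambda_{i_m}]}^2 .
\end{equation}
We call the product of the $\kappa$'s the weight of the path $(i_0,\dots,i_m)$, and we omit paths of weight zero.

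\emph{Step 3: divided differences.}
The Hermite--Genocchi formula says that $P[x_0,\dots,x_m]=\frac1{m!}\E\,P^{(m)}(\sum_lu_lx_l)$, with $(u_0,\dots,u_m)$ uniform on the simplex. For $a_l\ge0$ and any index $l_0$, the AM--GM inequality and the Dirichlet integral give
\[
\E\Big(\sum_lu_la_l\Big)^{-m/2}\le m^{-m/2}\,\E\prod_{l\ne l_0}(u_la_l)^{-1/2}
=\frac{m!\,\pi^{m/2}}{m^{m/2}\,\Gamma(m/2+1)}\prod_{l\ne l_0}a_l^{-1/2}\le C^m\prod_{l\ne l_0}a_l^{-1/2}.
\]
Apply this to the two terms in Lemma~\ref{lem:deriv}. For any $l_0$, which may depend on the path,
\begin{equation}\label{eq:dd}
\norm{P[\lambda_{i_0},\dots,\lambda_{i_m}]}^2\le\frac{C^mL^2D^{2m-2}}{(m!)^2}\Big[\prod_{l\ne l_0}\frac1{1-\lambda_{i_l}}+\prod_{l<m}\frac1{r\lambda_{i_l}}\Big].
\end{equation}

\emph{Step 4: summation.}
Fix $i_m$. The weighted sum of the second product in \eqref{eq:dd} is at most $1$, because $\kappa_{ij}\le\lambda_i$ and at most $r^m$ paths have nonzero weight.

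For the first product, fix the set of positions $l$ with $i_l=1$. There are $2^m$ choices. Suppose the set has $p$ elements, and choose $l_0$ in it if $p\ge1$. Since $\lambda_i\le1/2$ for $i\ne1$, the product is at most $2^m\tau^{-\max\{p-1,0\}}$. Now sum the weights over the remaining indices. Each step $l<m$ contributes a factor at most $\tau$, unless $i_l=1\ne i_{l+1}$, in which case it contributes at most $1$. There are at most $m+1-p$ such exceptional steps. So the total weight is at most $\tau^{\max\{p-1,0\}}$, and the weighted sum of the first product is at most $4^m$. (If $\tau=0$, every path of nonzero weight has $p=1$.)

Combining this with \eqref{eq:hoeff}, \eqref{eq:paths} and $(n)_m\ge(n/2)^m$, we obtain
\[
v\le\frac{L^2}{D^2}\sum_{m\ge1}\frac{(C_0D^2/n)^m}{m!}
\]
for an absolute constant $C_0\ge2$. This is at most $2C_0L^2/n$ when $n\ge C_0D^2$.
\end{proof}

\subsection{Derivative bounds}\label{sec:deriv}

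\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
Fix unit vectors $u_1,u_2$ and let $q(z)=u_1^\dagger P'(z)u_2$. The polynomial
\[
G(z)=q(z)^2\,z(z+2\mu)(1-z)(z+1+2\mu)
\]
has degree at most $2D+2$. By \eqref{eq:w}, $|G(x)|\le L^2(x+\mu)^2$ on $E_r$.

For $z\notin E_r$, let $\zeta=\zeta(z)$ be the solution of $s(z)=-(1-\zeta)^2/(4\zeta)$ with $|\zeta|<1$. It is holomorphic, it is $O(|z|^{-2})$ at infinity, and $|\zeta|\to1$ as $z\to E_r$. Choose $a>b>0$ with $a-b=\mu$ and $4ab=1+2\mu$. When $|\zeta|=1$, equation \eqref{eq:s} gives $|a-b\zeta|^2=\mu^2+4ab\,s=(z+\mu)^2$. The maximum principle for $G\zeta^{D+1}/(a-b\zeta)^2$ on $(\C\cup\{\infty\})\setminus E_r$ therefore yields
\[
|G(z)|\le L^2|a-b\zeta|^2|\zeta|^{-D-1}.
\]
Also, $|a-b\zeta|\le\mu+b|1-\zeta|\le\mu+2b\sqrt{|s|}\le\mu+\sqrt{|z(z+2\mu)|}$. Consequently
\begin{equation}\label{eq:q}
|q(z)|\le L|\zeta|^{-(D+1)/2}\,\frac{1+\mu/\sqrt{|z(z+2\mu)|}}{\sqrt{|(1-z)(z+1+2\mu)|}}\le2L|\zeta|^{-(D+1)/2}\,\Psi(z),
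\end{equation}
where
\[
\Psi(z)=1+\sqrt{\mu/|z|}+\sqrt{\mu/|z+2\mu|}+|z-1|^{-1/2}+|z+1+2\mu|^{-1/2}.
\]
The second inequality in \eqref{eq:q} has two cases. If $|z+\mu|\le1/2$, the denominator is at least $1/2$, and we use $\max\{|z|,|z+2\mu|\}\ge\mu$. Otherwise the numerator is at most $2$, and we use $\max\{|z-1|,|z+1+2\mu|\}\ge1$.

Now let $t=m/D$, and consider the non-real points of the circle $z=x+tw(x)e^{i\phi}$. For real $z_0$ we have $|z-z_0|\ge|x-z_0||\sin\phi|$. So the mean of $\Psi$ over the circle is at most $C[(1-x)^{-1/2}+(rx)^{-1/2}]$, which is $\Theta(1/w(x))$ by \eqref{eq:wbounds}.

It remains to bound $|\zeta|=e^{-\gamma}$ on this circle. The definition of $\zeta$ gives $\cosh\gamma=|s(z)|+|1-s(z)|$. Write $s(z)=\sigma+\Delta_1+\Delta_2$ with $\sigma=s(x)$ and $\Delta_1=s'(x)(z-x)$. By \eqref{eq:s} and \eqref{eq:wbounds}, $|\Delta_1|^2=4t^2\sigma(1-\sigma)$ and $|\Delta_2|\le2t^2$. Use $|\sigma+\Delta_1|\le\sigma+\operatorname{Re}\Delta_1+|\Delta_1|^2/(2\sigma)$ and the same bound for $|1-\sigma-\Delta_1|$. This gives
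\[
\cosh\gamma\le1+\frac{|\Delta_1|^2}{2\sigma(1-\sigma)}+2|\Delta_2|\le1+6t^2 .
\]
Thus $\gamma\le4t$ and $|\zeta|^{-(D+1)/2}\le e^{4m}$. Cauchy's formula now gives
\[
|q^{(m-1)}(x)|\le\frac{(m-1)!}{(tw(x))^{m-1}}\cdot\frac{CLe^{4m}}{w(x)}\le\frac{C^mLD^{m-1}}{w(x)^m},
\]
and the lemma follows from the estimate of $1/w(x)$ above.
\end{proof}

\begin{remark}[Time complexity]\label{rem:time}
For $j\ge1$, the inner sum in $H$ is the sum of all $(j+1)$-cycles on the $n+1$ registers, minus the sum of those on the $n$ samples. Each of these class sums acts on an isotypic component as a scalar, computable in polynomial time by the Murnaghan--Nakayama rule and the hook length formula. So $H$ is a $2k\times2k$ matrix controlled by two Young diagrams. These can be computed and uncomputed by coherent weak Schur sampling \cite{CHW07}. With an efficiently computable $\chi$, Algorithm~\ref{alg} therefore uses a number of gates polynomial in $n$, $k$, $\log N$, $\log(1/\delta)$ and the bit length of $P$.
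\end{remark}

\section{Sample Lower Bounds}\label{sec:lower}

In this section, $F$ is any function with $\norm{F(x)}\le1$.

\subsection{From samples to regularity}

\begin{theorem}\label{thm:local}
If $\Sa_r(F,\delta)\le n$, then $F$ is $(4096n,\delta)$-regular.
\end{theorem}

We first replace the channel by a single operator.

\begin{lemma}\label{lem:W}
If $\Sa_r(F,\delta)\le n$, then there is an operator $W$ on $\C^N\otimes\C^k\otimes(\C^N)^{\otimes n}$ such that, for every $\rho$ of rank at most $r$,
\[
\norm{J^\dagger WJ-F(\rho)}\le\delta,\qquad\norm{WJ-JF(\rho)}\le\sqrt{2\delta}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be a Stinespring isometry of the channel $\mathcal E$ in Definition~\ref{def:S}. Fix a unit vector $\varphi_0$ in the space on which $U_\rho$ acts. With the control qubit written first, put $\Gamma_1=\bra1\Gamma\ket1$ and $\Gamma_0=\bra{0,\varphi_0}\Gamma\ket{0,\varphi_0}$. The latter maps the samples to the environment. Then $W'=(I\otimes\Gamma_0^\dagger)\Gamma_1$ is a contraction, and
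\[
J^\dagger W'J\varphi=\bra1\,\mathcal E\big(\ket{1,\varphi}\bra{0,\varphi_0}\otimes\rho^{\otimes n}\big)\ket{0,\varphi_0}.
\]
For the ideal channel, the right-hand side equals $U_\rho\varphi$. Hence $\norm{J^\dagger W'J-U_\rho}\le\delta$. For a unit vector $\varphi$, it follows that
\[
\norm{(W'J-JU_\rho)\varphi}^2\le2-2\operatorname{Re}\langle U_\rho\varphi,J^\dagger W'J\varphi\rangle\le2\delta.
\]
Let $W$ be the block of $W'$ in which the ancillas of the block-encoding are in the state $\ket0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Step 1: a family of states.}
Fix $x_0\in(0,1)$. Let $m=\min\{r-1,\lfloor1/(2x_0)\rfloor\}$ if $x_0\le1/2$, and $m=1$ otherwise. Put
\[
p=1-mx_0,\qquad\varrho(x_0)=\sqrt{\min\{mx_0,p\}/(2n)}.
\]
Choose an $m$-dimensional subspace $T$ with projector $\Pi$, and a unit vector $e\perp T$. For a unit vector $\psi\in T$ and $z=x_0+\eta\in\C$, define
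\[
\rho_0=x_0\Pi+p\,ee^\dagger,\qquad\rho_{\psi,z}=\rho_0+\eta(\psi\psi^\dagger-ee^\dagger).
\]
If $z\in[0,1]$ and $|\eta|\le\varrho(x_0)$, then $\rho_{\psi,z}$ is a state of rank at most $r$. Indeed, $p-\eta=1-z$ if $x_0>1/2$, and $|\eta|\le1/2\le p$ otherwise. The vector $\psi$ is an eigenvector of $\rho_{\psi,z}$ with eigenvalue $z$.

For Haar-random $\psi\in T$, let
\[
\Omega_z=\E_\psi\big[\psi\psi^\dagger\otimes\rho_{\psi,z}^{\otimes n}\big],\qquad h(z)=\tr_{(\C^N)^{\otimes(n+1)}}[W\Omega_z]\in\C^{k\times k}.
\]
Then $h$ is a polynomial. By the first bound in Lemma~\ref{lem:W},
\begin{equation}\label{eq:real}
\norm{h(y)-F(y)}\le\delta\qquad(y\in[0,1],\ |y-x_0|\le\varrho(x_0)).
\end{equation}

\emph{Step 2: complex eigenvalues.}
Let $\Omega=\Omega_{x_0}=(\Pi/m)\otimes\rho_0^{\otimes n}$. We have $\Omega_z=\Lambda\Omega$, where
\[
\Lambda=m\,\E_\psi\Big[\psi\psi^\dagger\otimes\big(I+\eta\,\psi\psi^\dagger/x_0-\eta\,ee^\dagger/p\big)^{\otimes n}\Big]
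\]
commutes with $\Omega$. Let $X=|\langle\psi,\psi'\rangle|^2$ for independent Haar-random $\psi,\psi'\in T$. Its moments are $\E X^j=j!\,(m-1)!/(m+j-1)!\le j!/m^j$. For every complex $\eta$ with $|\eta|\le\varrho(x_0)$,
\[
\norm{\Lambda\Omega^{1/2}}_2^2=\E\Big[mX\Big(1+\frac{|\eta|^2X}{x_0}+\frac{|\eta|^2}p\Big)^n\Big]\le\sqrt e\;\E\big[mXe^{mX/2}\big]\le\sqrt e\sum_{j\ge0}\frac{j+1}{2^j}\le7 .
\]
Fix unit vectors $u_1,u_2\in\C^k$, and let $Y=u_1^\dagger Wu_2-u_1^\dagger F(x_0)u_2\,I$, an operator on $(\C^N)^{\otimes(n+1)}$. On $T\otimes\C^k$, the operator $F(\rho_0)$ acts as $I\otimes F(x_0)$. Apply the second bound in Lemma~\ref{lem:W} to $\rho_0$ and average over a basis of $T$. This gives $\norm{Y\Omega^{1/2}}_2^2\le2\delta$. Since $\tr\Omega_z=1$, the Cauchy--Schwarz inequality yields
\[
|u_1^\dagger(h(z)-F(x_0))u_2|=|\tr(Y\Omega^{1/2}\cdot\Lambda\Omega^{1/2})|\le\sqrt{14\delta}.
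\]
Thus
\begin{equation}\label{eq:complex}
\norm{h(z)-F(x_0)}\le4\sqrt\delta\qquad(z\in\C,\ |z-x_0|\le\varrho(x_0)).
\end{equation}

\emph{Step 3: choice of the centre.}
For $x\le1/2$, take $x_0=\max\{x,\nu_n/32\}$. We have $mx_0\ge\min\{1,rx_0\}/4$, and $\min\{1,r\nu_n\}/n=\nu_n^2$. Therefore
\[
\varrho(x_0)\ge\max\big\{\sqrt{\min\{1,rx\}/(8n)},\ \nu_n/16\big\}.
\]
For $x>1/2$, take $x_0=\min\{x,1-1/(8n)\}$, so that $\varrho(x_0)\ge\max\{\sqrt{(1-x)/(2n)},1/(4n)\}$.

In both cases, $|x-x_0|\le\varrho(x_0)/2$ and $\varrho(x_0)/2\ge R_n(x)/64\ge R_{4096n}(x)$. So \eqref{eq:real} and \eqref{eq:complex} hold on the disc of radius $R_{4096n}(x)$ about $x$. On this disc,
\[
\norm{h(z)-F(x)}\le\norm{h(z)-h(x)}+\delta\le9\sqrt\delta,
\]
and we may take $h_x=h$.
\end{proof}

\subsection{From regularity to polynomials}

\begin{theorem}\label{thm:poly}
If $F$ is $(n,\delta)$-regular, then there is a polynomial $P$ with $\norm{P-F}\le2\delta$ on $[0,1]$ and
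\[
\deg P\le C\sqrt n\log(1/\delta),\qquad\Lip_r(P)\le C\sqrt{n\delta}\log(1/\delta).
\]
If $r\ge\sqrt n$, then also $\norm P\le\sup\norm F+C\sqrt\delta$ on $[-2,1]$.
\end{theorem}

We reduce this to a statement about a single interval.

\begin{lemma}[Gluing]\label{lem:glue}
Let $K\ge1$ and $I\subseteq[0,1]$, and let $f\colon[0,1]\to\C^{k\times k}$ satisfy $\norm f\le1$. For $\sigma\in[0,1]$, let $\mathbb D_\sigma$ be the closed disc about $\sigma$ of radius $\Delta_\sigma=\sqrt{\sigma(1-\sigma)}/K+1/K^2$. Suppose that $g_\sigma$ is holomorphic near $\mathbb D_\sigma$, with Taylor coefficients measurable in $\sigma$, and that
\begin{align*}
\norm{g_\sigma(\xi)-f(\tau)}&\le20\sqrt\delta&&(\xi\in\mathbb D_\sigma,\ \tau\in\mathbb D_\sigma\cap[0,1]),\\
\norm{g_\sigma(\tau)-f(\tau)}&\le\delta&&(\tau\in\mathbb D_\sigma\cap I).
\end{align*}
Then there is a polynomial $p$ of degree $O(K\log(1/\delta))$ such that $\norm{p-f}\le2\delta$ on $I$, $\norm{p-f}\le21\sqrt\delta$ on $[0,1]$, and
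\[
\Big\lVert\frac d{d\theta}p(\sin^2\theta)\Big\rVert\le CK\sqrt\delta\log(1/\delta)\qquad(\theta\in\mathbb R).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $K$ be a large constant multiple of $\sqrt n$.

\emph{The case of $r<\sqrt n$.}
Here $\nu_n=r/n$. Let $X(\xi)=-\mu+\sqrt{\mu^2+(1+2\mu)\xi}$, with the principal square root. This is the branch of $s^{-1}$ that maps $[0,1]$ onto itself. It is holomorphic near $\mathbb D_\sigma$, because for $K>3r$,
\[
\Delta_\sigma\le\frac\sigma2+\frac3{2K^2}<\sigma+\frac{\mu^2}{1+2\mu}.
\]
For $x=X(\sigma)$ and $\xi\in\mathbb D_\sigma$, we have $\operatorname{Re}(X(\xi)+\mu)\ge0$. Hence \eqref{eq:s} gives
\[
|X(\xi)-x|\le\frac{(1+2\mu)\Delta_\sigma}{x+\mu}=\frac{w(x)}K+\frac{1+2\mu}{K^2(x+\mu)}\le R_n(x).
\]
The last step uses \eqref{eq:wbounds}, and the fact that $(1+2\mu)/(x+\mu)$ is at most $3r$ in general and at most $3$ for $x>1/2$.

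By Definition~\ref{def:reg} and \eqref{eq:osc}, Lemma~\ref{lem:glue} applies with $f=F\circ X$, $g_\sigma=h_{X(\sigma)}\circ X$ and $I=[0,1]$. Put $P=p\circ s$. If $x\in E_r$ and $s(x)=\sin^2\theta$, then $w(x)\norm{P'(x)}=\norm{\frac d{d\theta}p(\sin^2\theta)}$ by \eqref{eq:s}. This bounds $\Lip_r(P)$.

\emph{The case of $r\ge\sqrt n$.}
Here $\nu_n=1/\sqrt n$. Use the variable $x=3\sigma-2\in[-2,1]$, and let $f(\sigma)=F(\max\{x,0\})$ and $I=[2/3,1]$. In this variable, $\mathbb D_\sigma$ has radius $3\Delta_\sigma$. This is at most $\nu_n/2$, and it is at most $R_n(x)$ when $x\ge0$.

As the local approximant, take $h_x$ if $x\ge0$, take $h_0$ if $-\nu_n/2\le x<0$, and take the constant $F(0)$ if $x<-\nu_n/2$. By Definition~\ref{def:reg} and \eqref{eq:osc}, Lemma~\ref{lem:glue} applies. Put $P(x)=p((x+2)/3)$. For $x=3\sin^2\theta-2\in E_r$, inequality \eqref{eq:wbounds} gives
\[
w(x)\norm{P'(x)}\le\sqrt{(1-x)(x+2)}\,\norm{P'(x)}=\frac12\Big\lVert\frac d{d\theta}p(\sin^2\theta)\Big\rVert .
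\]
The bound on $\norm P$ follows from $\norm{p-f}\le21\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Let $\ell=\lceil\log_2(43/\delta)\rceil$ and $M=\lceil50K\rceil$. Let $\mathcal K(u)$ be the probability density on $[-\pi/2,\pi/2]$ proportional to $\big(\frac{\sin Mu}{M\sin u}\big)^{2\ell+2}$, extended with period $\pi$. The ratio in parentheses is at least $1/2$ for $|u|\le1/M$, and its modulus is at most $\pi/(2M|u|)$ for $|u|\le\pi/2$. Hence
\begin{equation}\label{eq:kernel}
\mathcal K(u)\le\frac M2\Big(\frac\pi{M|u|}\Big)^{2\ell+2}\qquad(|u|\le\pi/2).
\end{equation}
Let $T_\sigma$ be the Taylor polynomial of $g_\sigma$ at $\sigma$ of degree $\ell$. Define
\[
p(\sin^2\theta)=\int_{\theta-\pi/2}^{\theta+\pi/2}\mathcal K(\theta-t)\,T_{\sin^2t}(\sin^2\theta)\,dt .
\]
Each coefficient of $T_{\sin^2t}$ is a bounded, even, $\pi$-periodic function of $t$. Its convolution with $\mathcal K$ is therefore a polynomial in $\sin^2\theta$ of degree at most $(\ell+1)M$. So $p$ is a polynomial of degree at most $d=(\ell+1)M+\ell$.

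Put $\sigma=\sin^2t$, $\tau=\sin^2\theta$ and $q=K|\theta-t|$. Then
\[
|\tau-\sigma|=|\sin(\theta-t)\sin(\theta+t)|\le|\theta-t|\big(|\sin2t|+|\theta-t|\big)\le(2q+q^2)\Delta_\sigma .
\]
Since $\norm{g_\sigma}\le21$ on $\mathbb D_\sigma$, its $j$-th Taylor coefficient has norm at most $21\Delta_\sigma^{-j}$. We split the integral into two parts.
\begin{itemize}
\item If $q\le1/5$, then $|\tau-\sigma|\le\Delta_\sigma/2$, and so $\norm{T_\sigma(\tau)-g_\sigma(\tau)}\le21\cdot2^{-\ell}$.
\item If $q>1/5$, then $\norm{T_\sigma(\tau)-f(\tau)}\le22(1+q)^{2\ell}\le22(6q)^{2\ell}$. By \eqref{eq:kernel}, these $t$ contribute at most $22(6\pi K/M)^{2\ell}\cdot5\pi^2K/M\le22\cdot2^{-\ell}$ to $\norm{p(\tau)-f(\tau)}$.
\end{itemize}
As $43\cdot2^{-\ell}\le\delta$, both bounds on $\norm{p-f}$ follow from the hypotheses.

Finally, let $U(\theta)=p(\sin^2\theta)$, a trigonometric polynomial of degree at most $2d$. By the first hypothesis, $\norm{f(\sigma)-f(\tau)}\le40\sqrt\delta$ when $q\le1/5$. So $U$ changes by at most $82\sqrt\delta$ over a step of length $1/(2d)\le1/(5K)$. By Fact~\ref{fact}(a), $\max\norm{U''}\le2d\max\norm{U'}$. Taylor's formula then shows that, starting from a maximum of $\norm{U'}$, such a step changes $U$ by at least $\max\norm{U'}/(4d)$. Thus $\max\norm{U'}\le328\,d\sqrt\delta$.
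\end{proof}

\section{Applications}\label{sec:apps}

By Theorems~\ref{thm:upper} and~\ref{thm:poly}, an admissible $(n,\delta)$-regular function satisfies $\Sa_r(F,C\delta)\le Cn\log^2(1/\delta)$. Together with Theorem~\ref{thm:local}, this reduces concrete bounds to checking Definition~\ref{def:reg}. In this section, $\widetilde\Theta$ hides only powers of $\log(1/\delta)$, and $K$ is a sufficiently large constant.

\subsection{Powers, exponentials and oscillating phases}

\begin{corollary}\label{cor:examples}
Let $r\ge2$, and let $\delta$ be below a small absolute constant.
\begin{enumerate}
\item[(a)] For constant non-integer $\alpha>0$, $\Sa_r(x^\alpha/2,\delta)=\widetilde\Theta(\delta^{-1}+\min\{\delta^{-2/\alpha},r\delta^{-1/\alpha}\})$.
\item[(b)] For $\beta\ge1$, $\Sa_r(e^{-\beta x}/2,\delta)=\widetilde\Theta(\min\{\beta^2,r\beta\}/\delta)$.
\item[(c)] For $t\ge2\pi$ and $4\delta\le\varepsilon\le1$, $\Sa_r(e^{i\varepsilon\sin tx},\delta)=\widetilde\Theta(t^2+\varepsilon^2t^2/\delta)$.
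\end{enumerate}
\end{corollary}

\begin{proof}
\emph{Upper bounds.} Let $n$ be $K$ times the claimed expression, and write $\nu=\nu_n$ and $R=R_n(x)$. We show that $F$ is $(n,\delta)$-regular. Rescaling $\delta$ by a constant then gives the bound.

(a) We have $\nu\le\delta^{1/\alpha}/\sqrt K$, and $R\le2\max\{\nu,\sqrt{\nu x}\}$ for $x\le1/2$. If $x\le16\nu$, then $B_x\subseteq\{|z|\le24\nu\}$, so $h_x=0$ works. Otherwise $R\le x/2$, and $h_x(z)=z^\alpha/2$ varies by $O(x^{\alpha-1}R)$ on $B_x$. This is $O(1/\sqrt n)$ if $\alpha>1$ or $x>1/2$. In the remaining case it is $O(x^{\alpha-1/2}\sqrt\nu)=O(\nu^{\min\{\alpha,1/2\}})$. Both are at most $\sqrt\delta$ for large $K$.

(b) The definition of $R_n$ gives $\beta R\le C\sqrt{\delta/K}\,(1+\sqrt{\beta x})$. So $h_x=F$ varies by at most $\beta R\,e^{\beta R-\beta x}=O(\sqrt{\delta/K})$.

(c) We have $tR\le1$, so $h_x=F$ varies by $O(\varepsilon tR)=O(\sqrt{\delta/K})$.

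\emph{Lower bounds.} Let $n=4096\,\Sa_r(F,\delta)$, so that $F$ is $(n,\delta)$-regular. By Cauchy's estimates, the Taylor polynomial of $h_x$ of some degree $\ell=O(\log(1/\delta))$ is within $2\delta$ of $F(y)$ for all $y\in[0,1]$ with $|y-x|\le R_n(x)/2$.

(a) Inequality \eqref{eq:osc} at $x=1/2$ gives $n=\Omega(1/\delta)$. At $x=0$, Fact~\ref{fact}(c) rescaled to $[0,\nu_n/2]$ gives $\nu_n=O(\delta^{1/\alpha}\ell^2)$. Hence $n=\Omega(\min\{\delta^{-2/\alpha},r\delta^{-1/\alpha}\}/\ell^4)$.

(b) Inequality \eqref{eq:osc} at $x=1/(2\beta)$ gives $\min\{\beta R_n(x),1\}=O(\sqrt\delta)$. For small $\delta$, this implies $\beta^2\min\{1,r/(2\beta)\}/n=O(\delta)$.

(c) Choose $x\in[1/4,3/4]$ with $\sin tx=0$, and note that $R=R_n(x)=\Theta(1/\sqrt n)$. The imaginary part of $F$ alternates between $\pm\sin\varepsilon$ at spacing $\pi/t$, and $\sin\varepsilon>2\delta$. So the imaginary part of the Taylor polynomial changes sign at least $tR/\pi-2$ times, which gives $n=\Omega(t^2/\ell^2)$. This suffices when $\varepsilon=O(\sqrt\delta)$. For larger $\varepsilon$, inequality \eqref{eq:osc} gives $\varepsilon\min\{tR,1\}=O(\sqrt\delta)$, and hence $n=\Omega(\varepsilon^2t^2/\delta)$.
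\end{proof}

\subsection{Block-encoding without scaling}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
\emph{Upper bound.} It suffices to implement the unitary-valued function
\[
G(x)=\begin{pmatrix}x&\sqrt{1-x^2}\\\sqrt{1-x^2}&-x\end{pmatrix}.
\]
Let $n=K/\delta^2$. If $1-x\le16/n$, the constant $h_x=G(1)$ has error $O(1/\sqrt n)$ on $B_x\cap[0,1]$. Otherwise $R_n(x)\le(1-x)/2$, and $h_x=G$ varies by $O(R_n(x)/\sqrt{1-x})=O(1/\sqrt n)$. Thus $G$ is $(n,\delta)$-regular.

\emph{Lower bound.} Suppose that $\mathcal E$ uses $n$ samples to implement an uncontrolled block-encoding of $\rho$ within $\delta$. For orthonormal vectors $\psi$ and $e$, put $\rho_z=z\psi\psi^\dagger+(1-z)ee^\dagger$. Let $\varphi=\psi\otimes\ket0$, and define the vector-valued polynomial
\[
g(z)=(I-\varphi\varphi^\dagger)\,\mathcal E(\varphi\varphi^\dagger\otimes\rho_z^{\otimes n})\,\varphi .
\]
For $x\in[0,1]$, every block-encoding $U$ of $\rho_x$ satisfies $\varphi^\dagger U\varphi=x$. Hence $\norm{g(x)}$ is within $\delta$ of $x\sqrt{1-x^2}$. For $|z-1|\le1/n$, we have $\norm{g(z)}\le\norm{\rho_z}_1^n\le(1+2/n)^n\le8$.

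It follows that a Taylor polynomial $T$ of $g$ at $1$, of degree $\ell=O(\log(1/\delta))$, is within $\delta$ of $g$ on $[1-1/(2n),1]$. On this interval $\norm T\le n^{-1/2}+2\delta$, and $\norm{T(1)}\le2\delta$. Let $b=1/(16\ell^2)$ and $x=1-b^2/n$. By Fact~\ref{fact}(b),
\[
\frac b{2\sqrt n}-2\delta\le\norm{T(x)}\le2\delta+4\ell^2b^2\big(n^{-1/2}+2\delta\big)\le\frac b{4\sqrt n}+3\delta .
\]
Therefore $\sqrt n\ge b/(20\delta)$, that is, $n=\Omega(\delta^{-2}\ell^{-4})$.
\end{proof}

\end{document}
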